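# Training Compositional Modules: Critical Points, Type Barriers, and a Threshold at Dimension Nine

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex matrix model trained by least squares to obey the multiplication table of $S_5$ has no spurious local minimum at any width. For $S_6$ it has one at width nine. We explain this by finding every critical point of the composition loss $\mathbb E\|F(gh)-F(g)F(h)\|_F^2$ on unconstrained complex matrices, for every finite group, every width, and weight decay $0\le\lambda<1/8$. Apart from an exact summand, each critical point is an orthogonal sum of scaled compressions of unitary representations. All local minima at all widths are representations, up to a fixed scale and a zero summand, if and only if no irreducible representation has dimension above $9/(1-8\lambda)$. We also compute the loss barrier that protects irreducible multiplicities. With positive weight decay, modules that have nearly converged in a wrong overlap type therefore keep a positive cross-region error forever under descent, provided cross-region supervision is sufficiently weak. Finally, loss $\varepsilon\le1$ per dimension certifies squared distance $O(\varepsilon^{2/3})$ per dimension from a slightly wider exact module. No norm bound is assumed, and the exponent is optimal.

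## 1 Introduction

This paper asks what training does to a module that is supposed to compose. Sargsyan [18] certifies the predictions of two modules that carry unitary operators for overlapping finite groups. The modules are corrected to exact representations, aligned on the overlap, and glued by the van Kampen universal property. If their overlap type differs from the target's, an error on unseen products is unavoidable under suitable sampling.

That certificate starts from operators that are already close to unitary representations. It leaves open whether optimization produces such operators, and whether it can repair a wrong type. We answer both questions for the most direct operator model, in which each group element has a free matrix and the loss measures failure of the multiplication law.

**Setup.** A module for a finite group $H$ is an arbitrary map $F:H\to M_d(\mathbb C)$. It is trained on

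$$L_\lambda(F)=\mathbb E_{g,h}\|F(gh)-F(g)F(h)\|_F^2+\lambda\,\mathbb E_g\|F(g)\|_F^2,\tag{1}$$

with uniform averages. This is a nonconvex quartic in $2|H|d^2$ real variables. In a task $G=\langle A,B\rangle$ there is one module for each region $H=A,B$, and the overlap is $C=A\cap B$.

**Mechanism.** Every module factors through a unitary representation, with an input map and an output map. The two maps may be very different, and the loss is not invariant under the nonunitary basis changes that would bring them together. We show that stationarity nevertheless forces them to coincide wherever any error remains. What is left is a compression of a unitary representation, governed by one scalar equation. Without weight decay, that equation is solvable only if the compression keeps at least $8/9$ of the dimensions.

**Connection to learning.** Penalties on group relations and on homomorphism error are used to encourage compositional behavior [1, 12]. For (1), our results separate two ways in which training can stall. A module can be caught in a truncated irreducible representation, and one extra coordinate destabilizes this trap. It can also settle in an exact representation of the wrong type. This second trap is protected by a barrier that is the same at every width.

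**Related work.** Stability theorems place an exact representation near an approximate unitary one [4, 5, 6, 11]. Johnson's operator-norm theory allows nonunitary maps, with constants depending on their norm [10]. These results do not describe critical points. Moore and Russell [17] introduced scaled compressions of irreducible representations as near-optimal approximate representations, together with the matrix-valued Fourier transform used below. We show that such compressions, allowing reducible ones, account for every inexact critical point.

On the learning side, Marchetti et al. [15] describe the order in which two-layer networks acquire irreducible representations. He et al. [7] use a strict-saddle analysis of a neuron-level energy to show that neurons select single irreducibles. Huh, Horesh and Jeong [8] characterize the global minimizers of a sensitivity objective on group tables. Hung and Kang [9] classify the critical vectors of a matrix-coefficient functional inside a given representation. Here the operators themselves are unknown, and we treat all stationary points of the fully coupled loss. We borrow balanced realizations from control theory [16], and escape by increasing the rank from low-rank optimization [3].

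**Contributions.** All statements concern the loss (1) on the full table of a finite group.

**1. All critical points.** We classify them at every width, with no symmetry or norm assumption (Section 3).

**2. An exact threshold.** We determine which groups have spurious local minima. For every finite group, a suitable weight decay makes gradient flow converge almost surely to a scaled unitary representation, possibly with a zero summand (Section 4).

**3. Conservation of type.** We compute the barrier between types and deduce a permanent cross-region plateau under weak supervision (Section 5).

**4. A certificate from the loss alone.** We remove boundedness from mean-square stability and find the sharp exponent (Section 6).

Complete proofs are in the appendices.

## 2 Setup and Definitions

Unmarked matrix norms are Frobenius norms, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. For a matrix-valued function, $\|F\|$ is the root mean square of its Frobenius norm. Direct sums are orthogonal and are understood up to a unitary change of basis. The irreducible unitary representations $\alpha$ of $H$ have dimensions $n_\alpha$, and $n_H$ is the largest of these.

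Fix $0\le\lambda<1/8$ and put

$$\tau=1+\lambda,\qquad \sigma_\pm=\frac{3\pm\sqrt{1-8\lambda}}4,\qquad s(\sigma)=\frac{3\sigma-\tau}2,\qquad p(\sigma)=\frac{\sigma^2}{s(\sigma)} .$$

We have $0<p(\sigma)\le1$ exactly when $\sigma\in[\sigma_-,\sigma_+]$, and $p=1$ only at the endpoints. The minimum of $p$ on this interval is $8\tau/9$, attained at $\sigma_*=2\tau/3$.

**Definition 1** (Exact and clean modules)**.** A module is *exact* if $L_0(F)=0$. It is then a representation on the range of the idempotent $F(e)$ and zero on its kernel. For $\lambda=0$, *clean* means exact. For $\lambda>0$, it means $F=\sigma_+\rho\oplus0$ with $\rho$ a unitary representation; either summand may be absent. A local minimum is *spurious* if it is not clean.

For a unitary representation $\pi$ on a finite-dimensional space $K$, write

$$\mathcal E(X)=\mathbb E_g\,\pi(g)X\pi(g)^* .$$

This is the orthogonal projection onto the matrices commuting with $\pi$.

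**Definition 2** (Blocks)**.** A *block at level* $\sigma\in[\sigma_-,\sigma_+]$ is a module

$$F(g)=\frac{\sigma}{p(\sigma)}\,J^*\pi(g)J,\tag{2}$$

where $J:\mathbb C^r\to K$ is an isometry with $\mathcal E(JJ^*)=p(\sigma)I$. It is *irreducible* if $\pi$ is.

At the endpoint levels, a block is just $\sigma_\pm\pi$. If $\pi$ is irreducible of dimension $n$, Schur's lemma reduces the condition on $J$ to $p(\sigma)=r/n$.

**Definition 3** (Type and excess)**.** Let $\widehat F(\alpha)=\mathbb E_gF(g)\otimes\overline{\alpha(g)}$. The *type* of $F$ is the vector $m(F)$ whose entry $m_\alpha$ counts the eigenvalues of $\widehat F(\alpha)$ of modulus greater than $\sigma_-$, with algebraic multiplicity. Set

$$\varphi(z)=|z|^2\big(|1-z|^2+\lambda\big),\qquad \ell(m)=\varphi(\sigma_+)\sum_\alpha n_\alpha m_\alpha,\qquad \operatorname{exc}(F)=L_\lambda(F)-\ell(m(F)).$$

A clean module has excess zero, and its type lists its irreducible multiplicities. Any type specifies a representation up to equivalence. The restriction of that representation to $C$ is the overlap type of [18], now defined for every module.

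## 3 The Critical Points of the Composition Loss

**Theorem 4** (Classification)**.** *Let $H$ be finite and $0\le\lambda<1/8$. A module $F:H\to M_d(\mathbb C)$ is a critical point of $L_\lambda$ if and only if it is the direct sum of a clean module and finitely many blocks at levels in $[\sigma_-,\sigma_+)$.*

In particular, with positive weight decay every critical point satisfies $F(g^{-1})=F(g)^*$. Without weight decay, all failure of this symmetry is confined to an exact orthogonal summand.

**Proof sketch.** **A normal form.** Write $F(g)=y^*\Sigma^{-1}\pi(g)x$, where $\Sigma\succ0$ commutes with $\pi$ and $\mathcal E(xx^*)=\mathcal E(yy^*)=\Sigma^2$. The composition error becomes $\|\Sigma-xy^*\|^2$. Stationarity gives two matrix equations with positive semidefinite multipliers $N_x,N_y$, which need not commute with each other or with $\Sigma$.

**Why the two factors agree.** Operator monotonicity of the cube root gives $\frac12(N_x+N_y)\preceq\frac\tau3I\preceq\Sigma$. We then compare $x$ with $y\Gamma$, where the positive matrix $\Gamma$ matches their Gram matrices. The comparison produces a vanishing sum of four traces, and the preceding inequality makes all four nonnegative. Hence $x=y$ outside the exact part.

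**Why only blocks remain.** Once $x=y$, the matrix $T=xx^*$ satisfies $T^2=s(\Sigma)T$. It is therefore a multiple of a projection on each eigenspace of $\Sigma$. The details are in Appendices A and B.

## 4 The Threshold at Dimension Nine

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**Theorem 5** (Local minima)**.** *Let $H$ be finite and $0\le\lambda<1/8$.*

*(a) Every spurious local minimum is the direct sum of a clean module and one irreducible block. That block has level $\sigma>\sigma_*$, and its dimension $n$ and width $r$ satisfy*

$$\frac{8(1+\lambda)}9<\frac rn<1 .$$

*(b) Every such block is itself a spurious local minimum at width $r$.*

*(c) Adding one zero coordinate to a spurious local minimum gives a strict saddle.*

*(d) The loss has no spurious local minimum at any width if and only if*

$$n_H\le\frac9{1-8\lambda}.\tag{3}$$

*If (3) is strict, every critical point that is not clean is a strict saddle.*

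**Example 6** ($S_5$ and $S_6$)**.** Take $\lambda=0$. Abelian groups, $Q_8$ and $S_5$ have $n_H\le6$, so all their local minima have zero loss. The group $S_6$ has an irreducible unitary representation of dimension ten. Delete its last row and column and multiply by $5/6$. The result is a block at level $3/4$, and it is a local minimum with loss $45/64$.

**Corollary 7** (Convergence)**.** *Suppose $0<\lambda<1/8$ and $n_H<9/(1-8\lambda)$. At every width, gradient flow for $L_\lambda$ converges from Lebesgue-almost every initial module to one of the form $\sigma_+\rho\oplus0$, with $\rho$ a unitary representation, possibly of dimension zero.*

Every finite group meets this hypothesis for $\lambda$ close enough to $1/8$. The next section identifies the limiting type when the initial excess is small.

## 5 Type Barriers and Overlap Plateaus

### 5.1 One module

Put $\kappa=(1-8\lambda)^{3/2}/16$.

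**Theorem 8** (Conservation of type)**.** *Let $H$ be finite and $0\le\lambda<1/8$. At every width the following hold.*

*(a) The excess is nonnegative. The type is constant along any continuous path that starts at $F$ and stays in $\{L_\lambda<\ell(m(F))+\kappa\}$.*

*(b) Let $\lambda=0$. Take two unitary representations of types $m\ne m'$, padded with zeros to a common width. The least possible maximum of $L_0$ along a path between them is exactly*

$$\tfrac1{16}\max\{n_\alpha:m_\alpha\ne m'_\alpha\}.$$

*(c) Let $\lambda>0$. Gradient flow from any $F$ with $\operatorname{exc}(F)<\kappa$ converges to a clean module of type $m(F)$.*

*(d) Let $\lambda>0$. There are $\beta_\lambda\in(0,\kappa]$ and $C_\lambda$, depending only on $\lambda$, such that every $F$ with $\operatorname{exc}(F)<\beta_\lambda$ is within $C_\lambda\sqrt{\operatorname{exc}(F)}$ of a clean module of the same type and width.*

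Part (c) needs no condition on $n_H$. Below the barrier, gradient flow performs the correction step of the certificate and also makes the operators unitary, up to the scale $\sigma_+$.

### 5.2 Two overlapping modules

For representations of $C$ with irreducible multiplicities $k_\nu$ and $k'_\nu$, let $r_{\max}=\sum_\nu n_\nu\min(k_\nu,k'_\nu)$. This is the dimension of their largest common subrepresentation. The alignment step introduces no further traps.

**Proposition 9** (Alignment)**.** *Let $\rho_A,\rho_B$ be $d$-dimensional unitary representations of $A,B$. Every local minimum over $u\in\mathrm U(d)$ of*

$$\mathbb E_{c\in C}\|u\rho_A(c)u^*-\rho_B(c)\|^2$$

*has value $2(d-r_{\max})$, where $r_{\max}$ compares the two restrictions to $C$.*

When the overlap types agree, every local minimum is thus an exact alignment, and the pair extends to $A*_CB$.

Can further training correct a type that disagrees with the target? Consider

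$$\mathcal J=L_\lambda(F_A)+L_\lambda(F_B)+\eta R(F_A,F_B),$$

where $\eta\ge0$ and $R\ge0$ is arbitrary. The term $R$ may include overlap agreement and supervision on every cross product.

**Corollary 10** (Permanent plateau)**.** *Let $0<\lambda<1/8$, and let $\rho_t:G\to\mathrm U(d)$ be a target representation. Suppose the initial modules have width $d$ and types of total dimension $d$, and that initially*

$$\beta:=\operatorname{exc}(F_A)+\operatorname{exc}(F_B)+\eta R(F_A,F_B)<\beta_\lambda .$$

*Along every continuous path on which $\mathcal J$ does not exceed its initial value, both types are constant and*

$$\Big(\mathbb E_{a\in A,\,b\in B}\big\|\sigma_+^{-2}F_A(a)F_B(b)-\rho_t(ab)\big\|^2\Big)^{1/2}\ge\sqrt{2(d-r_{\max})}-C'_\lambda\sqrt\beta .\tag{4}$$

*Here $r_{\max}$ compares the initial overlap type of $F_A$ with that of $\rho_t$, and $C'_\lambda$ depends only on $\lambda$.*

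The quantity $2(d-r_{\max})$ is the separation bound of [18, Proposition 12] for a fixed model. Inequality (4) keeps it in force for the whole training run.

## 6 A Certificate without Unitarity

For unitary-valued maps, loss $\varepsilon d$ implies squared distance $O(\varepsilon d)$ from a representation of slightly larger dimension [6; 5, Theorem 1.4]. Trained matrices come with no such restriction. The loss still certifies them, at a different rate.

**Theorem 11** (Unconditional certificate)**.** *Let $H$ be finite, and let $F:H\to M_d(\mathbb C)$ satisfy $L_0(F)\le\varepsilon d$ with $0<\varepsilon\le1$. There is an exact module $F'$ of width between $d$ and $(1+18\varepsilon^{1/3})d$ such that*

$$\|F\oplus0-F'\|^2\le72\,\varepsilon^{2/3}d .$$

*No bound that is uniform over groups and widths holds with an exponent larger than $2/3$, even if $F'$ may have any width.*

## 7 Discussion and Conclusion

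**Two kinds of obstruction.** In this model, training does not need unitarity to be imposed: positive weight decay produces it at every local minimum except those containing a truncated irreducible. Such truncations occur only when (3) fails, and an extra coordinate destabilizes them. The overlap type is more persistent. Once the excess falls below $\kappa$, descent cannot change it at any width. This gives the topological obstruction of [18] a dynamical meaning.

**Scope and limitations.** The results concern freely parametrized complex matrices and complete within-region tables. Real matrices, sampled tables, the constraint $F(e)=I$, and shared network weights give different optimization problems. The loss measures consistency, so the zero module is a solution, and Corollary 7 does not say that a random initialization reaches a useful type. Corollary 10 requires weak supervision and a descending objective; a large supervised term or noise may carry a module over the barrier. All errors are matrix errors, and we make no claim about a classifier's labels.

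## References

[1] Z. An and W. Du. Representational homomorphism predicts and improves compositional generalization in transformer language model. *arXiv:2601.18858*, 2026.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95:329–357, 2003.

[4] M. De Chiffre, N. Ozawa, and A. Thom. Operator algebraic approach to inverse and stability theorems for amenable groups. *arXiv:1706.04544*, 2017.

[5] M. de la Salle. Spectral gap and stability for groups and non-local games. *arXiv:2204.07084*, 2022.

[6] W. T. Gowers and O. Hatami. Inverse and stability theorems for approximate representations of finite groups. *arXiv:1510.04085*, 2015.

[7] J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. *arXiv:2606.02993*, 2026.

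[8] D. Huh, L. Horesh, and H. Jeong. Functional compression as Occam's razor: Algebraic complexity from sensitivity minimization. *arXiv:2511.23152*.

[9] P.-C. Hung and M.-H. Kang. Irreducible representations as local maxima of a matrix-coefficient functional. *arXiv:2611.09972*, 2026.

[10] B. E. Johnson. Approximately multiplicative maps between Banach algebras. *J. London Math. Soc.*, 37:294–316, 1988.

[11] D. Kazhdan. On $\varepsilon$-representations. *Israel J. Math.*, 43:315–323, 1982.

[12] L. Laird, C. Hsu, A. Bapat, and R. Walters. MatrixNet: Learning over symmetry groups using learned group representations. *arXiv:2501.09571*, 2025.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[14] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

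[15] G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. *arXiv:2602.03655*, 2026.

[16] B. C. Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Trans. Automat. Control*, 26:17–32, 1981.

[17] C. Moore and A. Russell. Approximate representations and approximate homomorphisms. *arXiv:1009.6230*, 2010.

[18] K. Sargsyan. Compositional generalization certificates via the van Kampen theorem. In *Proc. NeurIPS*, 2026.

# A Balanced Realizations

For positive definite matrices $X,Y$, the equation $ZXZ=Y$ has the positive definite solution $Z=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$. We use this here and in Appendix B.

**Lemma 12.** *Every module has the form*

$$F(g)=y^*\Sigma^{-1}\pi(g)x,\qquad \mathcal E(xx^*)=\mathcal E(yy^*)=\Sigma^2,\tag{5}$$

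*where $\pi$ is unitary on a finite-dimensional space $K$, $\Sigma\succ0$ commutes with $\pi$, and $x,y:\mathbb C^d\to K$.*

*Proof.* A factorization $F(g)=V\pi(g)W$ exists: use right translation on $L^2(H;\mathbb C^d)$, with $Wv=F(\cdot)v$ and $V$ evaluation at $e$. Choose one with $\dim K$ minimal.

The matrices $X=\mathcal E(V^*V)$ and $Y=\mathcal E(WW^*)$ are invertible. Indeed, the kernel of either is an invariant subspace on which $V$ or $W^*$ vanishes, and it could be deleted. Solve $ZXZ=Y$. The solution commutes with $\pi$, so we may replace $(V,W)$ by $(VZ^{1/2},Z^{-1/2}W)$. Both averages now equal one matrix $\Sigma$. Put $x=\Sigma^{1/2}W$ and $y=\Sigma^{1/2}V^*$. □

Keep $\pi,\Sigma$ fixed and let $x,y$ be arbitrary in the first formula of (5). With $T=xy^*$ and $D=\Sigma-T$,

$$F(gh)-F(g)F(h)=y^*\Sigma^{-1}\pi(g)\,D\,\Sigma^{-1}\pi(h)x .$$

Put $a=\Sigma^{-1}\mathcal E(yy^*)\Sigma^{-1}$ and $b=\Sigma^{-1}\mathcal E(xx^*)\Sigma^{-1}$. Averaging over $g$ and $h$ gives

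$$L_0(F)=\operatorname{tr}(aDbD^*),\qquad \|F\|^2=\operatorname{tr}(x^*ax)=\operatorname{tr}(y^*by).\tag{6}$$

In a balanced realization $a=b=I$, so $L_0(F)=\|D\|^2$ and $\|F\|=\|\Sigma\|$.

We also use the convolution algebra of modules, with

$$(F*F')(g)=\mathbb E_hF(gh^{-1})F'(h),\qquad F^\dagger(g)=F(g^{-1})^*,\qquad \operatorname{Tr}F=\operatorname{tr}F(e).$$

Expanding (1) gives

$$L_\lambda(F)=\tau\|F\|^2-2\operatorname{Re}\operatorname{Tr}(F^\dagger*F*F)+\operatorname{tr}(PQ),\tag{7}$$

where $P=\mathbb E\,F(g)^*F(g)$ and $Q=\mathbb E\,F(g)F(g)^*$. Hence

$$\tfrac12\nabla L_\lambda=\tau F+PF+FQ-F*F-F*F^\dagger-F^\dagger*F.\tag{8}$$

In a balanced realization, $P=x^*x$ and $Q=y^*y$.

# B Proof of the Classification

*Proof of Theorem 4.* The gradient (8) respects direct sums. A block at level $\sigma$ has $F^\dagger=F$, $F*F=\sigma F$ and $P=Q=s(\sigma)I$. It is critical because $\tau+2s(\sigma)=3\sigma$. Zero is critical, and so is every exact module when $\lambda=0$. This proves sufficiency.

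Now let $F$ be critical, with a balanced realization. Define

$$N_x=\lambda I+\Sigma^{-1}\mathcal E(D^*D)\Sigma^{-1},\qquad N_y=\lambda I+\Sigma^{-1}\mathcal E(DD^*)\Sigma^{-1},\qquad M=\tfrac12(N_x+N_y).$$

These matrices are positive semidefinite and commute with $\pi$. Varying $x$ and $y$ in (6) gives $Dy=N_xx$ and $D^*x=N_yy$, that is,

$$\Sigma y=N_xx+xQ,\qquad \Sigma x=N_yy+yP.\tag{9}$$

**Step 1: $M\preceq\Sigma$.** We have $DD^*=D\Sigma-N_xxx^*$. Apply $\mathcal E$ and cancel $\Sigma$ on the right to get $\mathcal E(D)=\Sigma N_y+N_x\Sigma-\lambda\Sigma$. Thus

$$\mathcal E(T)=\tau\Sigma-\Sigma N_y-N_x\Sigma.\tag{10}$$

Multiply the second equation of (9) by $y^*$ on the right and average:

$$0\preceq\mathcal E(yPy^*)=\tau\Sigma^2-\Sigma^2N_y-N_y\Sigma^2-\Sigma N_x\Sigma .$$

The same inequality holds with $x$ and $y$ exchanged. The mean of the two says that $Z=\frac\tau3I-M$ satisfies

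$$\Sigma^2Z+\Sigma Z\Sigma+Z\Sigma^2\succeq0 .$$

In an eigenbasis of $\Sigma$, the matrix $Z$ is therefore the entrywise product of a positive semidefinite matrix with $\big[(\sigma_i^2+\sigma_i\sigma_j+\sigma_j^2)^{-1}\big]$. The latter is the matrix of divided differences of $t^{1/3}$ at the points $\sigma_i^3$. It is positive semidefinite because $t^{1/3}$ is operator monotone [2, Chapter V]. By the Schur product theorem, $M\preceq\frac\tau3I$.

Next, $\mathcal E((x-y)(x-y)^*)\succeq0$ and (10) give $\tau\Sigma-\Sigma M-M\Sigma\preceq\Sigma^2$. Evaluating on a unit eigenvector $v$ of $\Sigma$ with eigenvalue $\sigma$ gives $\sigma\ge\tau-2v^*Mv\ge\tau/3$. Hence

$$M\preceq\tfrac\tau3I\preceq\Sigma.\tag{11}$$

**Step 2: the two factors agree.** For $\epsilon>0$ choose $\Gamma\succ0$ with $\Gamma(Q+\epsilon)\Gamma=P+\epsilon$. Since $\epsilon\Gamma^2\preceq P+\epsilon$ and $\epsilon\Gamma^{-2}\preceq Q+\epsilon$, both $\Gamma$ and $\Gamma^{-1}$ have norm $O(\epsilon^{-1/2})$ as $\epsilon\to0$.

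Put $\xi=x-y\Gamma$ and $z=x-y$. From (9),

$$\Sigma\xi+\xi(Q+\epsilon)\Gamma=(N_y-\epsilon)y-(N_x-\epsilon)x\Gamma .$$

Take the inner product with $\xi\Gamma^{-1}$:

$$\operatorname{tr}(\xi^*\Sigma\xi\Gamma^{-1})+\operatorname{tr}\big(\xi(Q+\epsilon)\xi^*\big)=\Omega+O(\sqrt\epsilon),\tag{12}$$

where $\Omega=\langle x\Gamma^{-1}-y,N_yy\rangle+\langle y\Gamma-x,N_xx\rangle$. We claim that

$$\Omega=\operatorname{tr}(\xi^*M\xi\Gamma^{-1})-\tfrac12\operatorname{tr}\big(z^*N_yz(I+\Gamma^{-1})\big)-\tfrac12\operatorname{tr}\big(z^*N_xz(I+\Gamma)\big).\tag{13}$$

Indeed, on expanding, the terms involving both $x$ and $y$ cancel, and the left side minus the right side is

$$\tfrac12\operatorname{tr}\big((N_y-N_x)(xx^*-yy^*)\big)+\tfrac12\operatorname{tr}\big((x^*N_xx-y^*N_yy)(\Gamma-\Gamma^{-1})\big).$$

The first trace vanishes because $N_y-N_x$ commutes with $\pi$ and $\mathcal E(xx^*-yy^*)=0$. The second vanishes because $x^*N_xx=x^*Dy=y^*N_yy$.

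Combining (12) and (13),

$$\begin{aligned}&\operatorname{tr}\big(\xi^*(\Sigma-M)\xi\Gamma^{-1}\big)+\operatorname{tr}\big(\xi(Q+\epsilon)\xi^*\big)\\&\qquad+\tfrac12\operatorname{tr}\big(z^*N_yz(I+\Gamma^{-1})\big)+\tfrac12\operatorname{tr}\big(z^*N_xz(I+\Gamma)\big)=O(\sqrt\epsilon).\end{aligned}$$

By (11), all four terms are nonnegative. Let $\epsilon\to0$. The last two terms force $N_xz=N_yz=0$. The second dominates $\|\xi y^*\|^2=\|T-y\Gamma y^*\|^2$, so $T$ is a limit of Hermitian matrices. Consequently

$$D=D^*,\qquad N_x=N_y=:N,\qquad N(x-y)=0.$$

**Step 3: the exact part splits off.** If $\lambda>0$, then $N$ is invertible and $x=y$.

Suppose $\lambda=0$, and let $K_0=\operatorname{ran}N$. Since $\mathcal E(D^2)=\Sigma N\Sigma$, the range of $D$ lies in the $\pi$-invariant space $\Sigma K_0$. So does the range of $\mathcal E(D)=\Sigma N+N\Sigma$. It follows that $K_0=\operatorname{ran}(N\Sigma)\subseteq\Sigma K_0$, with equality by dimension.

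Thus $K_0$ and $K_1=K_0^\perp$ are invariant under $\pi$, $\Sigma$ and $D$, and $D$ vanishes on $K_1$. Write $x_i,y_i$ for the components of $x,y$ in $K_i$. We have $x_0=y_0$. The off-diagonal blocks of $T=\Sigma-D$ vanish, so $x_0y_1^*=0$ and $x_1x_0^*=0$.

The contribution of $K_0$ to (5) is therefore supported on $\operatorname{ran}x_0^*$, and that of $K_1$ on its orthogonal complement. The latter contribution is exact by (6). Remove it, so that $x=y$ in this case too.

**Step 4: the blocks.** Now $\mathcal E(T)=\Sigma^2$, and (10) reads $\Sigma N+N\Sigma=\tau\Sigma-\Sigma^2$. Its unique solution is $N=(\tau I-\Sigma)/2$. The equation $Dx=Nx$ becomes $Tx=s(\Sigma)x$, whence $T^2=s(\Sigma)T$. Taking adjoints shows that $T$ commutes with $\Sigma$.

On the eigenspace $K_\sigma$ of $\Sigma$, the matrix $T$ is positive semidefinite with average $\sigma^2I$. Hence $s(\sigma)>0$ and $T=s(\sigma)\Pi_\sigma$, where $\Pi_\sigma$ is an orthogonal projection with $\mathcal E(\Pi_\sigma)=p(\sigma)I$. This forces $p(\sigma)\le1$, so $\sigma\in[\sigma_-,\sigma_+]$.

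The components $x_\sigma$ have mutually orthogonal row spaces, because $T$ is block diagonal. On its row space, $x_\sigma$ is $\sqrt{s(\sigma)}$ times an isometry. Substitution in (5) gives (2), and $F$ is zero on the remaining coordinates. Finally, absorb the level $\sigma_+$ into the clean summand. □

# C Local Minima and Convergence

*Proof of Theorem 5.* Let $F$ be critical and not clean. Hold its clean summand fixed, and realize the remaining blocks with $x=y$ as in Step 4. Every nearby $x$ defines a module through (5), with $y=x$ and $\Sigma=\mathcal E(xx^*)^{1/2}$. This module depends smoothly on $x$, and by (6) its loss is

$$\tau\|x\|^2-2\operatorname{tr}\big(\mathcal E(xx^*)^{3/2}\big)+\|x^*x\|^2.\tag{14}$$

**Scaling a block.** Multiply the block at level $\sigma$ by $t$, and let $k=\dim K_\sigma$. Its loss becomes $k\sigma^2(\tau t^2-2\sigma t^3+s(\sigma)t^4)$. The second derivative at $t=1$ is $6k\sigma^2(\sigma-\sigma_*)$. At $\sigma=\sigma_*$ the third derivative is $4k\sigma^2\tau\ne0$.

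So a positive semidefinite Hessian requires all levels to be at least $\sigma_*$, and a local minimum requires them to exceed $\sigma_*$. In either case $p(\sigma)<1$, and $\Pi_\sigma$ has a kernel in $K_\sigma$.

**Rotating the blocks.** Replace $x$ by $Ux$, with $U$ unitary and near $I$, and put $T'=UTU^*$. Only the middle term of (14) changes. The function $Y\mapsto\operatorname{tr}Y^{3/2}$ is strongly convex near $\Sigma^2$. So, for some $c_0>0$, the loss decreases by at least

$$3\operatorname{tr}\Sigma(T'-T)+c_0\|\mathcal E(T'-T)\|^2.\tag{15}$$

Suppose two levels $\sigma<\sigma'$ occur. Rotate a unit vector of $\operatorname{ran}\Pi_\sigma$ by an angle $\theta$ towards a unit vector of $K_{\sigma'}\cap\ker\Pi_{\sigma'}$. The first term of (15) is $3s(\sigma)(\sigma'-\sigma)\sin^2\theta$, so $F$ is a strict saddle. We may therefore assume there is one level, with projection $\Pi\ne0,I$. The first term of (15) then vanishes.

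**Part (a).** At a local minimum, (15) gives $\mathcal E(U\Pi U^*)=\mathcal E(\Pi)$ for $U$ near $I$, hence for all unitary $U$ by analyticity. Differences of projections of rank $\operatorname{rank}\Pi$ span the traceless matrices. So $\mathcal E$ has one-dimensional range, and $\pi$ is irreducible. Then $r/n=p(\sigma)$ with $\sigma_*<\sigma<\sigma_+$, which proves (a).

**Part (c).** Append to $x$ the column $tw$, where $w$ is a unit vector in $\ker\Pi$. The loss (14) changes by $(\tau-3\sigma)t^2+O(t^4)$, and $\tau-3\sigma<0$.

**Part (b).** Write $p=p(\sigma)$ and $s=s(\sigma)$. The block is $F=\sigma\Phi$, where $\Phi=p^{-1}J^*\pi J$ is a self-adjoint idempotent for convolution. It has $\Phi(e)=p^{-1}I$ and $\|\Phi\|^2=n$. Write $\mathbf 1$ for the convolution identity.

Perturb $F$ by $Y+\mathrm iZ$, with $Y^\dagger=Y$ and $Z^\dagger=Z$. Set

$$Y_1=\Phi*Y*\Phi,\qquad Y_2=\Phi*Y*(\mathbf 1-\Phi),\qquad Y_3=(\mathbf 1-\Phi)*Y*(\mathbf 1-\Phi),$$

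and define $Z_1,Z_2,Z_3$ likewise. In (7), use $4\operatorname{tr}(PQ)=\|P+Q\|^2-\|P-Q\|^2$ and $\tau+2s=3\sigma$. The quadratic term of the loss is $q(Y)+q'(Z)$, where

$$\begin{aligned}q(Y)&=3\sigma\big(\|Y_3\|^2-\|Y_1\|^2\big)+\sigma^2\|2Y_1(e)+Y_2(e)+Y_2(e)^*\|^2,\\ q'(Z)&=\sigma\|Z_1\|^2+4\sigma\|Z_2\|^2+3\sigma\|Z_3\|^2-\sigma^2\|Z_2(e)-Z_2(e)^*\|^2 .\end{aligned}$$

Since $Z_2(e)=\mathbb E_h\Phi(h)^*Z_2(h)$ and $\mathbb E_h\Phi(h)^*\Phi(h)=p^{-1}I$, we have $\|Z_2(e)\|^2\le p^{-1}\|Z_2\|^2$. The subtracted term of $q'$ is thus at most $4s\|Z_2\|^2$. As $\sigma-s=(\tau-\sigma)/2>0$, the form $q'$ is positive definite.

Any convolution $\Phi*X$ has the form $J^*\pi(\cdot)W$ for some $W:\mathbb C^r\to K$. Schur's lemma then gives $Y_1=t\Phi$ with $t$ real, and $Y_2=J^*\pi W$ with $\operatorname{tr}(J^*W)=0$. Therefore

$$q(Y)=3\sigma\|Y_3\|^2+3n(\sigma-\sigma_*)t^2+\sigma^2\|J^*W+W^*J\|^2 .$$

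The Hessian is positive semidefinite. Its null vectors are $J^*\pi W+W^*\pi J$ with $J^*W+W^*J=0$, and these are tangent to the family of blocks obtained by varying the isometry $J$. So $F$ lies on a manifold of critical points whose tangent space is the Hessian's kernel. By the Morse–Bott lemma, $F$ is a local minimum. It is not clean, since $F*F=\sigma F$ with $\sigma\ne\sigma_+$.

**Part (d).** An integer $r$ as in (a) exists exactly when $1-1/n>8\tau/9$, that is, when $n>9/(1-8\lambda)$. For such $r$, the equation $p(\sigma)=r/n$ has a root in $(\sigma_*,\sigma_+)$. Parts (a) and (b) now give the equivalence.

For the last claim, suppose $F$ is not clean and has positive semidefinite Hessian. We showed that it has one level $\sigma\ge\sigma_*$ outside its clean summand. By (15), $\mathcal E([X,\Pi])=0$ for every skew-Hermitian $X$. Pairing with matrices that commute with $\pi$ shows that $\Pi$ commutes with all of them. In particular, $\Pi$ preserves every irreducible subspace. On one of dimension $n$, it has rank $p(\sigma)n<n$. Hence $8\tau/9\le1-1/n$, which gives $n\ge9/(1-8\lambda)$. □

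*Proof of Corollary 7.* Since $L_\lambda\ge\lambda\|F\|^2$, every forward trajectory is bounded. Bounded gradient trajectories of a real-analytic function converge to critical points [14].

For a $C^1$ map with everywhere invertible derivative, the points attracted to fixed points having an eigenvalue of modulus greater than one form a null set [13]. Apply this to the time-one map of the flow. Almost every limit is then not a strict saddle, and so is clean by Theorem 5(d). □

# D Barriers, Alignment, and Plateaus

*Proof of Theorem 8.* The Fourier transform is a $*$-isomorphism from the convolution algebra onto $\bigoplus_\alpha M_{dn_\alpha}(\mathbb C)$, and $\|F\|^2=\sum_\alpha n_\alpha\|\widehat F(\alpha)\|^2$ [6, Section 3]. Put $\mathcal D_F(g,h)=F(g)F(h)-(F*F)(gh)$. Conditioning on $gh$ gives

$$L_0(F)=\|F-F*F\|^2+\|\mathcal D_F\|^2 .$$

Triangularize each $\widehat F(\alpha)$ in an orthonormal basis, and call its strictly upper triangular part $U_\alpha$. Then

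$$L_\lambda(F)\ge\|\mathcal D_F\|^2+\sum_\alpha n_\alpha\Big(\lambda\|U_\alpha\|^2+\sum_z\varphi(z)\Big),\tag{16}$$

where $z$ runs over the eigenvalues of $\widehat F(\alpha)$. Moreover,

$$\varphi(z)=\varphi(|z|)+2|z|^2(|z|-\operatorname{Re}z),\qquad \varphi'(t)=4t(t-\sigma_-)(t-\sigma_+)\quad(t\ge0).\tag{17}$$

So the minimum of $\varphi$ on $\{|z|\ge\sigma_-\}$ is $\varphi(\sigma_+)$. Integration gives $\varphi(\sigma_-)-\varphi(\sigma_+)=\kappa$.

**Part (a).** Nonnegativity of the excess follows from (16). Suppose $F$ is a limit of modules of type $m$ and $L_\lambda(F)<\ell(m)+\kappa$. Each $\widehat F(\alpha)$ has at least $m_\alpha$ eigenvalues of modulus at least $\sigma_-$. An eigenvalue of modulus exactly $\sigma_-$ would raise the bound (16) to $\ell(m)+\kappa$, so there is none. By continuity of eigenvalues, the type equals $m$ throughout a neighborhood of $F$. The modules of type $m$ thus form an open and closed subset of the sublevel set.

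**Part (b).** If $m_\alpha\ne m'_\alpha$, then somewhere on the path $\widehat F(\alpha)$ has an eigenvalue of modulus $1/2$. There (16) gives $L_0\ge n_\alpha/16$.

For the upper bound, scale the surplus irreducible summands to zero one at a time. Then grow the missing ones one at a time, and finish with a path of unitary conjugations. The summand $t\alpha$ has loss $n_\alpha t^2(1-t)^2\le n_\alpha/16$.

**Part (c).** The flow converges to a critical point, as in Corollary 7. By (a), the limit has the initial type and excess below $\kappa$. Excess is additive over direct sums, so it suffices to show that every block below level $\sigma_+$ has excess at least $\kappa$.

Let $k=\dim K$. At level $\sigma_-$ the excess is $k\varphi(\sigma_-)\ge\kappa$. At an interior level the block has the type of $\pi$ and loss $k\varphi(\sigma)+\sigma^4k(1/p(\sigma)-1)$. Its excess is at least $\sigma^4(k-r)\ge1/16\ge\kappa$.

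**Part (d).** Write $\beta=\operatorname{exc}(F)$. Implied constants depend only on $\lambda$. For an eigenvalue $z$, let $z^\circ=\sigma_+$ if $|z|>\sigma_-$, and $z^\circ=0$ otherwise. By (17) and $\varphi(z)\ge\lambda|z|^2$, we have $|z-z^\circ|^2=O(\varphi(z)-\varphi(z^\circ))$.

In the triangularizing bases, let $\widehat\Phi(\alpha)$ be the diagonal projection selecting the eigenvalues with $|z|>\sigma_-$. Then $\Phi$ is a self-adjoint convolution idempotent, and (16) gives

$$\delta:=\|F-\sigma_+\Phi\|=O(\sqrt\beta),\qquad\|\mathcal D_F\|\le\sqrt\beta .$$

Let $\pi$ be right translation on $K=\{f\in L^2(H;\mathbb C^d):\Phi*f=f\}$, and let $Wv=\Phi(\cdot)v$. Then $W^*f=f(e)$, so $\Phi=W^*\pi W$ and $\mathcal E(WW^*)=I$. The multiplicity of $\alpha$ in $\pi$ is $\operatorname{tr}\widehat\Phi(\alpha)=m_\alpha(F)$.

By (6), $\|\mathcal D_\Phi\|=\|I-WW^*\|=:u$. The function $\mathcal D_F$ is an orthogonal projection of $(g,h)\mapsto F(g)F(h)$. Also $\mathbb E\,\Phi(g)^*\Phi(g)=\mathbb E\,\Phi(g)\Phi(g)^*=W^*W$, and $\|W\|_{\rm op}\le1+u$. Hence

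$$\sigma_+^2u\le\|\mathcal D_F\|+2\delta(1+u)+\delta^2 .$$

For $\beta$ below a constant depending only on $\lambda$, this gives $u=O(\sqrt\beta)$ and $u<1$. The coisometry $W_0=(WW^*)^{-1/2}W$ satisfies $\|W-W_0\|\le u$, so $\|\Phi-W_0^*\pi W_0\|\le2u$. The module $\sigma_+W_0^*\pi W_0$ is clean and has the required properties. □

*Proof of Proposition 9.* Let $\Theta(u)=\mathbb E_c\,\rho_B(c)^*u\rho_A(c)$, the orthogonal projection of $u$ onto the $C$-intertwiners. The objective equals $2d-2\|\Theta(u)\|^2$.

At a local minimum $u$, put $X=\Theta(u)$. By convexity of $\|\Theta(\cdot)\|^2$, the unitary $u$ locally maximizes $v\mapsto\langle v,X\rangle$ on $\mathrm U(d)$. Thus $u^*X\succeq0$, that is, $X=u|X|$. It follows that $u$ intertwines on the invariant subspace $S=\operatorname{ran}|X|$. Hence $X=u$ on $S$ and $X=0$ on $S^\perp$.

Suppose $S^\perp$ and $(uS)^\perp$ shared an irreducible constituent. Then $\Theta$ would be nonzero on some unitary between them, since such unitaries span all linear maps. By analyticity this would also hold for unitaries arbitrarily near $u|_{S^\perp}$, which would lower the objective. Therefore $\|X\|^2=\dim S=r_{\max}$. □

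*Proof of Corollary 10.* While both modules keep their initial types, their excesses sum to at most $\beta$. At any limit of such times, each module is a limit of modules of its initial type $m$ and has loss at most $\ell(m)+\beta<\ell(m)+\kappa$. The proof of Theorem 8(a) shows that this set of times is open and closed. So both types are constant.

By Theorem 8(d), each $\sigma_+^{-1}F_H$ is always within $\delta=O(\sqrt\beta)$ of a $d$-dimensional unitary representation $\rho_H$ of its type. The normalized product in (4) is then within $2\delta+\delta^2$ of $\rho_A(a)\rho_B(b)$ in root mean square.

We finish with the orbit average of [18]. Replace $a$ by $ca$ and average over $c\in C$. The squared error of $\rho_A(ca)\rho_B(b)$ averages to

$$2d-2\langle\rho_A(a)\rho_B(b),X\rho_t(ab)\rangle,\qquad X=\mathbb E_c\,\rho_A(c)^*\rho_t(c).$$

The matrix $X$ is a contraction and a $C$-intertwiner, so its rank and its nuclear norm are at most $r_{\max}$. The averaged error is thus at least $2(d-r_{\max})$. The triangle inequality gives (4). □

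# E Proof of the Unconditional Certificate

*Proof of Theorem 11.* Take a balanced realization, so that $\|D\|^2\le\varepsilon d$. Put $\theta=\varepsilon^{1/3}$.

**Discarding the small part.** Let $\Sigma_0$ be $\Sigma$ times its spectral projection for $(0,1/2)$. By Cauchy–Schwarz, $\langle\Sigma_0,xy^*\rangle\le\operatorname{tr}\Sigma_0^3\le\frac12\|\Sigma_0\|^2$. So $\langle\Sigma_0,D\rangle\ge\frac12\|\Sigma_0\|^2$. The contribution of this spectral subspace to $F$ therefore has norm $\|\Sigma_0\|\le2\|D\|\le2\theta\sqrt d$.

Delete that subspace and call the resulting module $F_1$. Its realization is balanced, with $\Sigma\succeq\frac12I$ and still $\|D\|^2\le\varepsilon d$. Since $D=\Sigma$ on $\ker y^*$, we have $k:=\dim K\le d+4\|D\|^2\le5d$.

**Adding coordinates.** Let $J:\mathbb C^j\to K$ be an isometry onto the spectral subspace of $yy^*$ for $[0,\theta)$. We have $J=\Sigma^{-1}xy^*J+\Sigma^{-1}DJ$ and $\|\Sigma^{-1}x\|^2=k$. Hence

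$$\sqrt j\le\sqrt{\theta k}+2\|D\|\le(\sqrt5+2)\sqrt{\theta d},$$

so $j\le18\theta d$. Define

$$y'=[\,y\;\;\sqrt\theta J\,],\qquad w=D(y'y'^*)^{-1}y',\qquad x'=[\,x\;\;0\,]+w .$$

Then $x'y'^*=\Sigma$, so $F'=y'^*\Sigma^{-1}\pi x'$ is exact. Since $y'y'^*\succeq\theta I$, we have $\|w\|^2\le\|D\|^2/\theta\le\theta^2d$. Now

$$F'-F_1\oplus0=y'^*\Sigma^{-1}\pi w+[\,0\;\;\sqrt\theta J\,]^*\,\Sigma^{-1}\pi\,[\,x\;\;0\,].$$

By (6), the first term has norm at most $\sqrt{1+4\theta}\,\|w\|\le\sqrt5\,\theta\sqrt d$, and the second has norm $\sqrt{\theta j}$. The total distance from $F\oplus0$ is at most $(4+2\sqrt5)\theta\sqrt d$. Its square is below $72\theta^2d$.

**Optimality.** Let $\pi$ be an irreducible unitary representation of dimension $n\ge2$; these exist for arbitrarily large $n$ as the group varies. Put

$$V=\operatorname{diag}(n^{1/2},n^{-1/2},1,\dots,1),\qquad W=(I+n^{-1}e_1e_2^*)V^{-1},\qquad F=V\pi W .$$

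Both $\|V\|^2$ and $\|W\|^2$ lie in $[n,2n]$. By Schur's lemma,

$$L_0(F)=n^{-2}\|V\|^2\|W\|^2\|I-WV\|^2\le4n^{-2}.$$

So we may take $d=n$ and $\varepsilon=4n^{-3}$.

Suppose an exact $F'$ of any width satisfies $\|F\oplus0-F'\|\le t/\sqrt n$ with $t\le1$. Pad $V$ and $W$ with zeros. The coefficient $\widehat F(\pi)$ has entries $V_{ai}W_{jb}/n$. It has rank one and norm at least one, and by Parseval it is within $t/n$ of $\widehat F'(\pi)$. The latter is idempotent, so its nonzero singular values are at least one. It therefore also has rank one.

The $\pi$-component of $F'$ is thus $V'\pi W'$, with $\|V\otimes W-V'\otimes W'\|\le t$. Taking the $(\pi,\pi)$-component of $F'(gh)=F'(g)F'(h)$ gives $W'V'=I$.

Rescale $V',W'$ reciprocally so that $\operatorname{tr}(W^*W')=\|W\|^2$. Contracting the tensor difference with $W$ gives $\|V'-V\|\le t/\sqrt n$, and then $\|W'-W\|\le4t/\sqrt n$. The first row of $W$ has norm $\sqrt{2/n}$, and the second column of $V$ has norm $1/\sqrt n$. Comparing $(WV)_{12}=1/n$ with $(W'V')_{12}=0$ yields

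$$1\le(4+\sqrt2)t+4t^2,$$

so $t>1/7$. Every exact module is therefore at squared distance at least $1/(49n)$ from $F$, which is a fixed positive multiple of $\varepsilon^{2/3}d$. Letting $n\to\infty$ rules out every larger exponent. □
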